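# Absdet-Pseudo-Codewords and Perm-Pseudo-Codewords: Sharper Inequalities, Converses, and Bethe Versions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Smarandache and Vontobel proved that the absdet-vectors and the perm-vectors of a binary parity-check matrix lie in its fundamental cone. We strengthen both statements. Perm-vectors satisfy a larger family of linear inequalities, which couple several checks and are attained for every check degree of at least two. For absdet-vectors we prove a converse, assuming full real row rank and column weights of at least two: up to scaling, the absdet-vectors of finite lifts project onto exactly the rational pseudo-codewords that have connected support and vanish on the columns used by every maximum matching. We also disprove Vontobel's conjecture that vectors of Bethe permanents are pseudo-codewords, and we give a modified construction that does yield pseudo-codewords.

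**Index Terms**—Absdet-pseudo-codeword, Bethe permanent, fundamental cone, graph cover, matching, perm-pseudo-codeword.

## I. Introduction

In [1], Smarandache and Vontobel turned a codeword construction of MacKay and Davey [2] into a construction of pseudo-codewords. Choose $m+1$ columns of an $m\times n$ parity-check matrix $\mathbf H$, delete them one at a time, and record the absolute determinants, or the permanents, of the resulting square matrices. By [1, Theorems 8 and 9], both vectors lie in the fundamental cone $\mathcal K(\mathbf H)$, which governs linear-programming and graph-cover decoding [3]. Vontobel later conjectured that the permanent can be replaced by the Bethe permanent [4, Conjecture 63]. Smarandache [5] proved special cases and also studied degree-$M$ Bethe permanents in this role. To our knowledge, the conjecture has remained open.

It is natural to ask whether membership in $\mathcal K(\mathbf H)$ is all that can be said about these vectors. The answer differs for the three constructions.

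- **Permanents.** For every $\mathbf H$, perm-pseudo-codewords satisfy further inequalities, which include the cone inequalities as a special case (Theorem 7). The projected perm-pseudo-codewords of all lifts are thereby confined to a subcone $\mathcal K^*(\mathbf H)$, which can be strictly smaller than $\mathcal K(\mathbf H)$. If $\mathbf H=[\mathbf B\mid\mathbf I]$ and $\mathbf B$ has two ones per row, then $\mathcal K^*(\mathbf H)$ is exactly the closed cone that they generate (Theorem 9).
- **Determinants.** If $\mathbf H$ has full real row rank and column weights of at least two, we determine exactly which rays contain projected absdet-pseudo-codewords of lifts (Theorem 14). For minimal pseudo-codewords, the assumption on the column weights is not needed.
- **Bethe permanents.** The conjecture fails for a $5\times6$ matrix, and its degree-$M$ version fails for all $M\ge2$ on a single $7\times8$ matrix (Theorem 20). Deleting one column of a lift, instead of a whole fiber, repairs the degree-$M$ version. For connected Tanner graphs and suitable fractional column sets, we identify the limit as $M\to\infty$ (Theorem 22).

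The closest earlier results to the second item realize pseudo-codewords as *codewords* of covers [3], [6], and give conditions for connected realizations [7]. An absdet-pseudo-codeword requires more: a minimal real dependency among the columns of a cover whose rows are linearly independent.

Section II fixes the notation. Sections III and IV treat permanents and determinants, respectively, and Section V illustrates the results. Section VI deals with Bethe permanents, and Section VII lists open questions.

## II. Basic Notations and Definitions

Throughout, $\mathbf H$ is an $m\times n$ zero-one matrix with $m<n$, row set $\mathcal J$, and column set $\mathcal I$. Unless stated otherwise, linear algebra is over $\mathbb R$. The supports of row $j$ and column $i$ are $\mathcal I_j$ and $\mathcal J_i$. We write $\mathbf H_S$ for the submatrix with column set $S$, and we put $\omega(A)\triangleq\sum_{i\in A}\omega_i$. A *matching* is an injection $\sigma:\mathcal J\to\mathcal I$ with $\sigma(j)\in\mathcal I_j$ for all $j$. The empty matrix has determinant and permanent $1$.

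**Definition 1.** The *fundamental cone* $\mathcal K(\mathbf H)$ consists of the non-negative vectors $\boldsymbol\omega$ with
$$2\omega_i\le\omega(\mathcal I_j)\qquad(j\in\mathcal J,\ i\in\mathcal I_j).\tag{1}$$
Its elements are *pseudo-codewords*, and the non-zero ones on its extreme rays are *minimal*. Let $S\subseteq\mathcal I$ have size $m+1$. The *absdet-pseudo-codeword* and the *perm-pseudo-codeword* based on $S$ have entries $|\det\mathbf H_{S\setminus i}|$ and $\operatorname{perm}\mathbf H_{S\setminus i}$, respectively, for $i\in S$, and vanish outside $S$. □

Both vectors lie in $\mathcal K(\mathbf H)$ by [1]. Moreover, the minors $\det\mathbf H_{S\setminus i}$, taken with alternating signs, form a kernel vector of $\mathbf H_S$ [1, Lemma 7].

**Definition 2.** An *$M$-lift* of $\mathbf H$ is obtained by replacing each one by an $M\times M$ permutation matrix and each zero by a zero block. The $M$ columns replacing column $i$ form the *fiber* over $i$, and similarly for rows. The *projection* of a vector is obtained by summing its entries over each fiber. □

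Summing (1) over fibers shows that pseudo-codewords of a lift project to pseudo-codewords of $\mathbf H$.

**Definition 3.** An *$\mathbf H$-graph* is a finite multigraph whose vertices have *types* in $\mathcal I$ and whose edges have *labels* in $\mathcal J$, subject to two rules:

- the ends of an edge labeled $j$ have two different types in $\mathcal I_j$;
- no vertex meets two edges with the same label.

It is *full* if each vertex of type $i$ meets an edge labeled $j$ for every $j\in\mathcal J_i$. Its *type vector* counts the vertices of each type. □

Every $\mathbf H$-graph *embeds* in a lift of sufficiently large degree. Namely, identify its vertices with distinct columns and its edges with distinct rows in the appropriate fibers. The incidences prescribe a partial permutation matrix in each block, which we complete to a permutation matrix. Where nothing is prescribed, we take the identity. If the graph is full, then its columns form its incidence matrix, padded with zero rows.

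## III. Inequalities for Perm-Pseudo-Codewords

**Definition 4.** A *selection* $\mathcal A$ consists of a non-empty set $R\subseteq\mathcal J$ and subsets $A_j\subseteq\mathcal I_j$ with $|A_j|\ge2$ for $j\in R$. Put
$$U_{\mathcal A}\triangleq\bigcup_{j\in R}A_j,\qquad \Delta_{\mathcal A}(\boldsymbol\omega)\triangleq\sum_{j\in R}\frac{\omega(A_j)-\omega(\mathcal I_j\setminus A_j)}{|A_j|-1}.$$
The cone $\mathcal K^*(\mathbf H)$ consists of all $\boldsymbol\omega\in\mathcal K(\mathbf H)$ that satisfy $\Delta_{\mathcal A}(\boldsymbol\omega)\le2\omega(U_{\mathcal A})$ for every selection. □

We need two auxiliary results. The first uses the standard exchange along alternating paths, as in graphical condensation [8].

**Lemma 5.** *Consider a zero-one matrix with two more columns than rows. Let $y_{ab}$ be the permanent obtained after deleting two distinct columns $a,b$, and let $y_{aa}\triangleq0$. Then, for all columns $i,l,a,b$,*
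$$y_{il}\,y_{ab}\le y_{ia}\,y_{lb}+y_{ib}\,y_{la}.$$

*Proof:* If two indices coincide, then the left-hand side is zero or equals one of the terms on the right. So let them be distinct.

Take a matching $\alpha$ avoiding $i,l$ and a matching $\beta$ avoiding $a,b$. In their symmetric difference, the component of $i$ is a path that starts with a $\beta$-edge and enters every later column by an $\alpha$-edge. It therefore ends at a column that $\beta$ avoids, that is, at $a$ or $b$.

Exchange the two matchings along this path. The new pair avoids $\{l,a\}$ and $\{i,b\}$ in the first case, and $\{l,b\}$ and $\{i,a\}$ in the second. The symmetric difference is unchanged, so the operation is injective. ∎

**Lemma 6.** *Let $\boldsymbol\omega$ be the perm-pseudo-codeword of a zero-one matrix with one more column than rows, and let $k_j\ge\max(2,|\mathcal I_j|)$ be integers. Then, for every column $l$,*
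$$\sum_j\frac{\omega(\mathcal I_j)}{k_j-1}\le2\sum_{i\ne l}\omega_i.$$

*Proof:* We may assume that $\boldsymbol\omega\ne\mathbf 0$ and that $\omega_l$ is a largest entry. Choose uniformly a matching that avoids $l$, and let $\gamma_{ji}$ be the probability that it sends $j$ to $i$. Every column other than $l$ is used exactly once, so
$$\sum_j\sum_{i\in\mathcal I_j}\gamma_{ji}\omega_i=\sum_{i\ne l}\omega_i.$$
It therefore suffices to prove, for a fixed row $j$ with $W\triangleq\omega(\mathcal I_j)>0$ and $k\triangleq k_j$, that
$$\sum_{i\in\mathcal I_j}\gamma_{ji}\pi_i\ge\frac1{k-1},\qquad\text{where }\pi_i\triangleq\frac{2\omega_i}{W}.\tag{2}$$

Define $y_{ab}$ from the matrix without row $j$. Expansion along row $j$ gives $\omega_i=\sum_{a\in\mathcal I_j}y_{ia}$ for every column $i$. Hence $W=\sum_{a,b\in\mathcal I_j}y_{ab}$. Also, $\gamma_{ji}=y_{il}/\omega_l$ for $i\in\mathcal I_j$. Summing Lemma 5 over $a,b\in\mathcal I_j$ yields $y_{il}W\le2\omega_i\omega_l$, that is,
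$$\gamma_{ji}\le\pi_i\qquad(i\in\mathcal I_j).$$

If $k=2$, then $W>0$ forces $\mathcal I_j=\{a,b\}$ and $\omega_a=y_{ab}=\omega_b$. Thus $\pi_a=\pi_b=1$, and (2) holds.

Let $k\ge3$. Pad $(\gamma_{ji})_{i\in\mathcal I_j}$ and $(\pi_i)_{i\in\mathcal I_j}$ with zeros to vectors $\boldsymbol\gamma,\boldsymbol\pi$ of length $k$. Both $\boldsymbol\gamma$ and $\boldsymbol\pi-\boldsymbol\gamma$ are probability vectors. If $t$ is the smallest entry of $\boldsymbol\gamma$, then
$$\langle\boldsymbol\gamma,\boldsymbol\pi\rangle=\|\boldsymbol\gamma\|_2^2+\langle\boldsymbol\gamma,\boldsymbol\pi-\boldsymbol\gamma\rangle\ge\frac{(1-t)^2}{k-1}+t\ge\frac1{k-1}.$$
The first inequality applies Cauchy–Schwarz to the other $k-1$ entries, and the second uses $k\ge3$. ∎

**Theorem 7.** *Every perm-pseudo-codeword $\boldsymbol\omega$ of $\mathbf H$ satisfies, for every selection $\mathcal A$,*
$$\sum_{j\in R}\frac{\omega(A_j)-\omega(\mathcal I_j\setminus A_j)}{|A_j|-1}\ \le\ 2\Big(\omega(U_{\mathcal A})-\max_{l\in U_{\mathcal A}}\omega_l\Big).\tag{3}$$

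*Proof:* Let $\boldsymbol\omega$ be based on $S$, write $U\triangleq U_{\mathcal A}$, and fix $l\in U$. Each matching into $S$ leaves one column of $S$ unused, which we call its *hole*. Thus $\omega_i$ counts the matchings with hole $i$.

For $C\subseteq\mathcal I_j$, let $e_j(C)$ count the matchings $\sigma$ for which both the hole and $\sigma(j)$ lie in $C$. Exchanging the hole with $\sigma(j)$ is an involution on the matchings with hole in $\mathcal I_j$. It pairs those with hole in $A_j$ and $\sigma(j)\notin A_j$ with those with hole in $\mathcal I_j\setminus A_j$ and $\sigma(j)\in A_j$. Hence
$$\omega(A_j)-\omega(\mathcal I_j\setminus A_j)=e_j(A_j)-e_j(\mathcal I_j\setminus A_j)\le e_j(A_j).$$
It remains to show that
$$\sum_{j\in R}\frac{e_j(A_j)}{|A_j|-1}\le2\,\omega(U\setminus l).\tag{4}$$

For a matching $\sigma$ with hole in $U$, put $F\triangleq\{j\in R:\sigma(j)\in A_j\}$. Call two such matchings equivalent if they have the same set $F$ and agree outside $F$.

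Fix a class, and let $V\triangleq S\setminus\sigma(\mathcal J\setminus F)$. This set consists of $\sigma(F)$ and the hole, so $V\subseteq U$ and $|V|=|F|+1$. Restriction to $F$ identifies the class with the set of all matchings of the $F\times V$ matrix whose row supports are $A_j\cap V$. The perm-pseudo-codeword $\boldsymbol\omega'$ of this matrix counts the members of the class according to their holes.

The class contributes $\omega'(A_j\cap V)$ to $e_j(A_j)$ if $j\in F$, and nothing otherwise. By Lemma 6 with $k_j=|A_j|$, its contribution to the left-hand side of (4) is at most $2\omega'(V\setminus l)$. (If $l\notin V$, apply the lemma with any column.) Summing over all classes proves (4). ∎

For $R=\{j\}$ and $A_j=\{i,i'\}$, inequality (3) gives $\omega_i\le\omega(\mathcal I_j\setminus i)$. These are the inequalities of [1, Theorem 9], apart from the trivial ones for rows of weight one.

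**Corollary 8.** *Every perm-pseudo-codeword of every lift of $\mathbf H$ projects into $\mathcal K^*(\mathbf H)$.*

*Proof:* Given a selection for $\mathbf H$, select in each row over $j\in R$ the ones that lie over $A_j$. Apply (3) to the lift and omit the maximum. ∎

For the following class of matrices, the corollary cannot be improved.

**Theorem 9.** *Let $\mathbf H=[\mathbf B\mid\mathbf I_{m\times m}]$, where each row of $\mathbf B$ has exactly two ones. Then $\mathcal K^*(\mathbf H)$ is the closed convex cone generated by the projections of the perm-pseudo-codewords of all lifts of $\mathbf H$.*

*Proof:* One inclusion is Corollary 8. Since $\mathcal K^*(\mathbf H)$ is a rational polyhedral cone, for the other it suffices to treat $\boldsymbol\omega\in\mathcal K^*(\mathbf H)$ with even integer entries.

Write $\mathcal I_j=\{a,b,p\}$, where $p$ is the identity column, and put $x_j\triangleq(\omega_a+\omega_b-\omega_p)/2$. By (1), $0\le x_j\le\min(\omega_a,\omega_b)$. The selections with $A_j=\{a,b\}$ give $\sum_{j\in R}x_j\le\omega(U_{\mathcal A})$.

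Create $\omega_i$ vertices of type $i$ for each column $i$ of $\mathbf B$. By Hall's theorem, we can assign to every row $j$ a set of $x_j$ vertices of types $a,b$, such that these sets are disjoint. Join the vertices assigned to $j$, by edges labeled $j$, to distinct vertices of the opposite type that are not assigned to $j$. This is possible because $x_j\le\min(\omega_a,\omega_b)$.

The result is an $\mathbf H$-graph with an orientation of out-degree at most one, so each component has at most one cycle. Take $Q$ copies, shift one edge of each cycle cyclically through the copies, and delete one edge from each resulting cycle. This gives a forest with $Q\omega_i$ vertices of type $i$ and $Qx_j-O(1)$ edges labeled $j$.

Consider a tree of this forest, with $\tau_i$ vertices of type $i$ and $\xi_j$ edges labeled $j$, and embed it in an $M$-lift. Select its vertices, together with the columns over $\mathbf I_{m\times m}$ that belong to rows other than its edges. These are $mM+1$ columns.

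For each hole in the tree there is exactly one matching. For a hole at a selected column over $\mathbf I_{m\times m}$, the number of matchings is the number of tree vertices in the corresponding row. The projected perm-pseudo-codeword therefore has entries $\tau_i$ on the columns of $\mathbf B$, and $\tau_a+\tau_b-2\xi_j$ on the identity column of row $j$. Summing over the trees gives $Q\boldsymbol\omega+O(1)$. Divide by $Q$ and let $Q\to\infty$. ∎

## IV. A Converse for Absdet-Pseudo-Codewords

A dependency among the rows of $\mathbf H$ passes to every lift and makes all absdet-pseudo-codewords vanish. In this section we therefore assume that $\mathbf H$ has real rank $m$. In particular, $\mathbf H$ has a matching.

**Definition 10.** A column is *forced* if every matching uses it. A set of columns is *connected* if, together with the adjacent checks, it induces a connected subgraph of the Tanner graph. A non-zero vector is *absdet-realizable* if it is a positive multiple of the projection of an absdet-pseudo-codeword of some lift. □

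We use the following part of the Dulmage–Mendelsohn decomposition [9]. Let $N(R)\triangleq\bigcup_{j\in R}\mathcal I_j$, so that $|N(R)|\ge|R|$. By submodularity, the row sets with $|N(R)|=|R|$ are closed under union. Let $R_0$ be the largest one. By Hall's theorem, $C_0\triangleq N(R_0)$ is the set of forced columns. Maximality of $R_0$ gives
$$|N(R)\setminus C_0|>|R|\qquad(\emptyset\ne R\subseteq\mathcal J\setminus R_0).\tag{5}$$

In a lift, we call the square submatrix over $R_0\times C_0$ the *forced block*. The rows over $R_0$ vanish outside this block. Hence it is non-singular whenever the lift has independent rows.

The first lemma builds on the realization of pseudo-codewords in covers; compare [6], [7].

**Lemma 11.** *Let $\boldsymbol\omega\in\mathcal K(\mathbf H)$ be a non-zero integer vector. Assume either that $\boldsymbol\omega$ is minimal, or that its support is connected and all columns of $\mathbf H$ have weight at least two. Then some positive multiple of $\boldsymbol\omega$ is the type vector of a connected, bipartite, full $\mathbf H$-graph.*

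*Proof:* Create $2\omega_i$ vertices of type $i$. For each row $j$, place the $2\omega(\mathcal I_j)$ vertices with types in $\mathcal I_j$ evenly on a circle, keeping equal types consecutive. Join antipodal vertices by edges labeled $j$. By (1), antipodal vertices have different types, so we obtain a full $\mathbf H$-graph $X_0$.

Covers and components of full $\mathbf H$-graphs are again full $\mathbf H$-graphs, and their type vectors satisfy (1). If $\boldsymbol\omega$ is minimal, then any component of the bipartite double cover of $X_0$ proves the claim.

In the other case, $X_0$ has minimum degree at least two. Fix a spanning forest, and form the double cover in which exactly the edges outside the forest are crossed. Each side of a bridge of $X_0$ contains a cycle, hence a crossed edge, and so has a connected preimage. Both lifts of the bridge therefore lie on a cycle. Lifts of non-bridges lie on cycles as well. Passing further to the bipartite double cover gives a bipartite full $\mathbf H$-graph without bridges.

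Suppose that two components contain edges $uv$ and $u'v'$ with the same label. Each edge has ends of different types. After interchanging $u'$ and $v'$ if necessary, $u,u'$ have different types and so do $v,v'$. Replace the two edges by $uu'$ and $vv'$, keeping the label.

This merges the components, since neither edge was a bridge. The graph remains bipartite, since the colors in one component can be swapped. It remains bridgeless, since the new edges lie on a cycle and each old cycle can be rerouted through the other component.

Repeat until each label occurs in at most one component. Any two vertices with types in a common set $\mathcal I_j$ then lie in the same component. As the support of $\boldsymbol\omega$ is connected, so is the graph. ∎

The next lemma uses the usual polynomial description of cyclic lifts, as in [10].

**Lemma 12.** *If column $i$ is not forced, then some lift has independent rows and a kernel vector that is non-zero on the fiber over $i$.*

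*Proof:* Take a matching $\mu$ that avoids $i$. Let $\mathbf H(x)$ arise from $\mathbf H$ by replacing every one outside $\mu$ by $x$. The minor of $\mathbf H(x)$ on the columns $\mu(\mathcal J)$ is an integer polynomial of degree at most $m$ with constant term $\pm1$. For a prime $p>m+1$, it cannot vanish at a primitive $p$-th root of unity, since such a root has degree $p-1$ over $\mathbb Q$.

Form the $p$-lift with identity blocks on $\mu$ and cyclic shifts in place of $x$. The Fourier transform on each fiber turns it into $\bigoplus_{\zeta^p=1}\mathbf H(\zeta)$. All summands have rank $m$, including $\mathbf H(1)=\mathbf H$. For $\zeta\ne1$, column $i$ of $\mathbf H(\zeta)$ is a combination of the columns in $\mu(\mathcal J)$. Transforming back and taking the real or imaginary part gives the required kernel vector. ∎

**Lemma 13.** *Let $X$ be a full $\mathbf H$-graph in which no vertex has a forced type. Then $X$ embeds in a lift with independent rows.*

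*Proof:* No edge of $X$ has its label in $R_0$. The embedding from Section II therefore has a forced block consisting of copies of the non-singular $R_0\times C_0$ submatrix of $\mathbf H$. Among all lifts that contain $X$ and have a non-singular forced block, choose $\tilde{\mathbf H}$ with a left kernel of least dimension. Suppose that $\mathbf z\tilde{\mathbf H}=\mathbf 0$ for some $\mathbf z\ne\mathbf 0$.

*Claim: some row $a$ with $z_a\ne0$ has a one in a column $b$ that is neither a vertex of $X$ nor over $C_0$.*

Assume otherwise. Let $E$ be the set of rows in the support of $\mathbf z$ that do not lie over $R_0$. This set is non-empty, because the forced block is non-singular. Any row has at most two ones in the vertices of $X$. By (5), each row in $E$ therefore lies over a row with exactly two ones outside $C_0$.

Regard these rows of $\mathbf H$ as edges on $\mathcal I\setminus C_0$. By (5) they form a forest, and so do the rows over them. Hence $E$ is the edge set of a non-empty forest. At a leaf column of this forest, exactly one row in the support of $\mathbf z$ has a one. This contradicts $\mathbf z\tilde{\mathbf H}=\mathbf 0$ and proves the claim.

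Let $a$ lie over $j$ and $b$ over $i$. Then $i\notin C_0$, and hence $j\notin R_0$. Lemma 12 provides a lift $\mathbf H'$ with independent rows and a kernel vector $\mathbf x$ such that $x_{b'}\ne0$ for some $b'$ over $i$. Let $a'$ be the row of $\mathbf H'$ over $j$ with a one in column $b'$. With unit vectors $\mathbf e_a,\mathbf e_{a'},\mathbf e_b,\mathbf e_{b'}$, put
$$\mathbf G\triangleq(\tilde{\mathbf H}\oplus\mathbf H')-(\mathbf e_a-\mathbf e_{a'})(\mathbf e_b-\mathbf e_{b'})^{\mathsf T}.$$
This moves the ones at $(a,b),(a',b')$ to $(a,b'),(a',b)$, so $\mathbf G$ is a lift. The columns of $X$ and the two forced blocks are untouched. Thus $\mathbf G$ contains $X$ and has a non-singular forced block.

Let $\mathbf u\mathbf G=\mathbf 0$. Multiplying on the right by $(\mathbf 0,\mathbf x)^{\mathsf T}$ gives $(u_a-u_{a'})x_{b'}=0$. Hence $u_a=u_{a'}$, and $\mathbf u$ is in the left kernel of $\tilde{\mathbf H}\oplus\mathbf H'$. It therefore vanishes on the rows of $\mathbf H'$, so $u_a=u_{a'}=0$. Since $z_a\ne0$, the left kernel of $\mathbf G$ has smaller dimension than that of $\tilde{\mathbf H}$, a contradiction. ∎

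**Theorem 14.** *Let $\mathbf H$ have real rank $m$.*

*(a) Suppose that all columns have weight at least two. A non-zero vector is absdet-realizable if and only if it is a positive multiple of an integer vector in $\mathcal K(\mathbf H)$, has connected support, and vanishes on the forced columns.*

*(b) For arbitrary column weights, a minimal pseudo-codeword is absdet-realizable if and only if it vanishes on the forced columns.*

*Proof:* Consider a non-zero absdet-pseudo-codeword of a lift $\tilde{\mathbf H}$, based on $\tilde S$. Its projection is an integer vector in $\mathcal K(\mathbf H)$. The lift has independent rows, and the kernel of $\tilde{\mathbf H}_{\tilde S}$ is spanned by the vector $\boldsymbol\nu$ of signed minors.

The support of $\boldsymbol\nu$ is connected, since otherwise its restriction to one component would be a second, independent kernel vector. The projected support is then connected as well. Since the forced block is non-singular, $\boldsymbol\nu$ vanishes over $C_0$. This proves necessity in both parts.

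Conversely, we may assume that the given vector is integral; in (b) this is because the cone is rational. Take the graph $X$ from Lemma 11. By Lemma 13, embed it in an $M$-lift $\tilde{\mathbf H}$ with independent rows. As $X$ is connected and bipartite, the kernel of its incidence matrix is spanned by a vector with entries $\pm1$.

Remove one vertex of $X$. The remaining columns of $X$ are independent, and we extend them to a column basis of $\tilde{\mathbf H}$. Adding the removed column back gives a set $\tilde S$ of size $mM+1$. The signed minors of $\tilde{\mathbf H}_{\tilde S}$ form a non-zero multiple of the above $\pm1$ vector, padded with zeros. The absdet-pseudo-codeword based on $\tilde S$ thus projects to a positive multiple of the type vector of $X$. ∎

Suppose that $\mathbf H$ has rank $m$ over $\mathbb F_2$ and that no coordinate of the code is identically zero. Then each column is avoided by an odd $m\times m$ minor, so the real rank is $m$ and no column is forced. In this case *every* minimal pseudo-codeword is absdet-realizable.

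## V. Examples

The following examples show when the inequalities are tight and how the two constructions differ.

**Example 15.** Let $k_1,\dots,k_r\ge2$, and start with one column, indexed by $0$. For each $k$ in this list, add $k-1$ new columns, one row containing these columns and column $0$, and $k-2$ rows of weight two that join the new columns in a path.

The perm-pseudo-codeword has $\omega_0=\prod_h(k_h-1)$ and takes the value $\omega_0/(k-1)$ on the corresponding new columns. Select all rows with $A_j=\mathcal I_j$. Each group of rows contributes
$$\frac{2\omega_0}{k-1}+(k-2)\,\frac{2\omega_0}{k-1}=2\omega_0$$
to the left-hand side of (3), and each group of new columns contributes $2\omega_0$ to the right-hand side. So equality holds, and no coefficient $1/(k-1)$ can be increased while the others are kept.

Equality also holds for the dumbbell pseudo-codeword $(2,2,2,4,2,2,2)$ of [1], where both sides equal $24$. □

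**Example 16.** Let $\mathbf H=[\mathbf B\mid\mathbf I_{3\times3}]$, where $\mathbf B$ is the all-one $3\times2$ matrix. The absdet-pseudo-codeword based on the first four columns is $(1,1,0,0,0)$. Selecting the first two columns in all three rows gives $\Delta_{\mathcal A}=6>4=2\omega(U_{\mathcal A})$. Thus $\mathcal K^*(\mathbf H)\ne\mathcal K(\mathbf H)$, and this codeword cannot be approximated by non-negative combinations of projected perm-pseudo-codewords of lifts.

The same conclusion holds, for any $\mathbf H$, for every non-zero codeword that meets each check in zero or two positions and whose columns have average weight above two. □

**Example 17.** For
$$\mathbf H=\begin{bmatrix}1&1&1&0\\0&1&1&1\end{bmatrix},$$
the minimal pseudo-codeword $(2,1,1,0)$ is not a multiple of an absdet-pseudo-codeword of $\mathbf H$ [1]. It is absdet-realizable by Theorem 14(b).

The weight assumption in Theorem 14(a) cannot be omitted. Every lift of $[1\ 1\ 1\ 1]$ is a disjoint union of single checks. So every absdet-realizable vector has exactly two non-zero entries, and the pseudo-codeword $(1,1,1,1)$ is not realizable. □

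## VI. Properties of Bethe Perm-Vectors

**Definition 18** ([4], [5])**.** Let
$$g(x)\triangleq-x\log x+(1-x)\log(1-x),\qquad\Phi(\boldsymbol\gamma)\triangleq\sum_{j,i}g(\gamma_{ji}).$$
The *Bethe permanent* of a square zero-one matrix is the maximum of $e^{\Phi(\boldsymbol\gamma)}$ over the doubly stochastic matrices $\boldsymbol\gamma$ supported on its ones. It is zero if there is no such matrix. The *degree-$M$ Bethe permanent* is the $M$-th root of the average permanent of all $M$-lifts. Using these in place of the permanent in Definition 1 gives the *Bethe perm-vector* and the *degree-$M$ Bethe perm-vector*. □

Conjecture 63 of [4] asserts that every Bethe perm-vector lies in $\mathcal K(\mathbf H)$.

Let $\mathbf t\in\{0,\dots,M\}^n$ have sum $mM$. We write $Z_M(\mathbf t)$ for the average, over all $M$-lifts, of the permanent of the submatrix consisting of the first $t_i$ columns of each fiber. The next lemma extends a known formula for whole fibers [4], [11].

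**Lemma 19.** *Let $w(k)\triangleq(M-k)!/(M!\,k!)$ and $w(\mathbf K)\triangleq\prod_{j,i}w(K_{ji})$. Then*
$$Z_M(\mathbf t)=(M!)^m\prod_it_i!\ \sum_{\mathbf K}w(\mathbf K),$$
*where $\mathbf K$ ranges over the non-negative integer matrices supported on the ones of $\mathbf H$, with row sums $M$ and column sums $\mathbf t$.*

*Proof:* There are $(M!)^m\prod_it_i!/\prod_{j,i}K_{ji}!$ bijections from the rows to the chosen columns that send $K_{ji}$ rows over $j$ to columns over $i$. Each is a matching of a uniformly random lift with probability $\prod_{j,i}(M-K_{ji})!/M!$. ∎

Let $\mathbf H^{(L)}$ have the $2L+2$ columns $z,u_0,v_1,u_1,\dots,v_L,u_L$. Its row $0$ has support $\{z,u_0,u_L\}$. For $\ell=1,\dots,L$, its *$\ell$-th pair* consists of two rows with support $\{u_{\ell-1},v_\ell,u_\ell\}$. For instance,
$$\mathbf H^{(2)}=\begin{bmatrix}1&1&0&0&0&1\\0&1&1&1&0&0\\0&1&1&1&0&0\\0&0&0&1&1&1\\0&0&0&1&1&1\end{bmatrix}.$$

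**Theorem 20.** *Let $S$ consist of all columns of $\mathbf H^{(L)}$.*

*(a) The Bethe perm-vector has $\omega_z\ge(27/16)^L$, and all its other entries equal $1$. For $L\ge2$ it is not a pseudo-codeword.*

*(b) For $L\ge3$ and every $M\ge2$, the degree-$M$ Bethe perm-vector is not a pseudo-codeword.*

*Proof:* Suppose first that a column other than $z$ is deleted, and consider a doubly stochastic matrix supported on the remaining ones. Column $z$ takes the entire mass of row $0$. Working inward from both ends, we find that each pair of rows is confined to two of its columns, which it fills completely. The matrix thus splits into one entry $1$ and $L$ blocks of size $2\times2$. The same applies to $\mathbf K/M$ in Lemma 19.

(a) Since $g(x)+g(1-x)=0$, all these matrices have $\Phi=0$. The entries other than $\omega_z$ therefore equal $1$.

If $z$ is deleted, give row $0$ the values $(\frac12,\frac12)$ and every other row the values $(\frac14,\frac12,\frac14)$. This matrix is doubly stochastic, and
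$$\Phi=4L\,g(\tfrac14)=L\log\tfrac{27}{16}.$$
For $L\ge2$ we get $\omega_z\ge\frac{729}{256}>2=\omega_{u_0}+\omega_{u_L}$, which violates (1) at row $0$.

(b) We have $w(a)w(M-a)=(M!)^{-2}$. Each $2\times2$ block admits $M+1$ integer matrices, so Lemma 19 gives $\omega_i^M=(M+1)^L$ for $i\ne z$.

If $z$ is deleted, let row $0$ send $M-k$ to $u_0$ and $k$ to $u_L$. Then the $\ell$-th pair sends $k$, $M$, and $M-k$ to $u_{\ell-1}$, $v_\ell$, and $u_\ell$, respectively. The amounts $k$ and $M-k$ can be split freely between its two rows, and this determines the entries in column $v_\ell$. The pair therefore has total weight $(M!)^{-2}D(k)D(M-k)$, where
$$D(k)\triangleq\sum_{a=0}^kw(a)w(k-a)=\Big(\frac{(M-k)!}{M!}\Big)^2\binom{2M-k+1}{k}.$$
The last equality is the convolution identity $\sum_a\binom{r+a}{a}\binom{r+k-a}{k-a}=\binom{2r+k+1}{k}$ with $r=M-k$. Consequently,
$$\Big(\frac{\omega_z}{\omega_{u_0}}\Big)^M=\sum_{k=0}^M\rho_k^L,\qquad\rho_k\triangleq\frac{(M!)^2D(k)D(M-k)}{M+1}.$$
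Here $\rho_0=1$ and $\rho_k=\rho_{M-k}$.

Let $1\le k\le M/2$, $b\triangleq M+1-k$, and $t\triangleq b/k>1$. The formula for $D$ gives $D(k)/D(k-1)=2(2b+1)/\big(kb(k+2b)\big)$, and the same with $k$ and $b$ interchanged. Hence
$$\frac{\rho_k}{\rho_{k-1}}=\frac{2k+b}{k+2b}\cdot\frac{2b+1}{2k+1}\ \ge\ \frac{2+t}{1+2t}\cdot\frac{2t+1}{3}=\frac{2+t}3>t^{1/3}.$$
The first inequality is equivalent to $(t-1)(k-1)\ge0$, and the second is the inequality of arithmetic and geometric means.

Since $t=\binom Mk/\binom M{k-1}$, induction and symmetry give $\rho_k^3>\binom Mk$ for $0<k<M$. For $L\ge3$ and $M\ge2$ it follows that $\sum_k\rho_k^L>2^M$. Thus $\omega_z>\omega_{u_0}+\omega_{u_L}$. ∎

**Remark 21.** The failure is not caused by repeated rows or short cycles. Replace an edge of the Tanner graph outside row $0$ by a path of length three. A value $x$ on that edge becomes $x,1-x,x$. Since $g(x)+g(1-x)=0$ and $w(a)w(M-a)=(M!)^{-2}$, the entries at the old columns do not change. Repeating this gives counterexamples of arbitrarily large girth.

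In (a), the violation is by a factor of at least $\frac12(27/16)^{(m-1)/2}$. Exponential growth is the worst possible, since the permanent of an $m\times m$ matrix lies between its Bethe permanent and $2^{m/2}$ times its Bethe permanent [12], [13].

Finally, the AWGNC pseudo-weight $\|\boldsymbol\omega\|_1^2/\|\boldsymbol\omega\|_2^2$ of the vector in (a) tends to $1$ as $L\to\infty$. By (1), every non-zero pseudo-codeword of $\mathbf H^{(L)}$ has pseudo-weight at least $2$. So Bethe perm-vectors do not in general give upper bounds on the minimum pseudo-weight. □

The degree-$M$ Bethe perm-vector deletes a whole fiber. Deleting a single column of the lift gives a valid extension. In part (b) below, the concavity of $\Phi$ is due to Vontobel [4], and the form of the stationarity equations is known from [14].

**Theorem 22.** *(a) Let $\mathbf s\in\{0,\dots,M\}^n$ have sum $mM+1$. Define $\omega^{(M,\mathbf s)}_i\triangleq s_iZ_M(\mathbf s-\mathbf e_i)$, read as zero if $s_i=0$. Then $\boldsymbol\omega^{(M,\mathbf s)}\in\mathcal K^*(\mathbf H)$. For $M=1$, these vectors are the perm-pseudo-codewords.*

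*(b) Let the Tanner graph be connected. Let $\mathbf q\in(0,1)^n$ be the vector of column sums of a row-stochastic matrix with the same support as $\mathbf H$. Then $\Phi$ has a unique maximizer $\boldsymbol\gamma$ among the row-stochastic matrices supported on the ones of $\mathbf H$ with column sums $\mathbf q$. There are positive numbers $r_j,c_i$ with*
$$\gamma_{ji}(1-\gamma_{ji})=r_jc_i\qquad(j\in\mathcal J,\ i\in\mathcal I_j).\tag{6}$$
*If $M\to\infty$ and $\mathbf s/M\to\mathbf q$, then $\boldsymbol\omega^{(M,\mathbf s)}/\|\boldsymbol\omega^{(M,\mathbf s)}\|_1\to\mathbf c/\|\mathbf c\|_1$. In particular, $\mathbf c\in\mathcal K^*(\mathbf H)$.*

*Proof:* (a) In each lift, take the perm-pseudo-codeword based on the first $s_i$ columns of each fiber. By symmetry within the fibers, the average of its projection is $\boldsymbol\omega^{(M,\mathbf s)}$. Now apply Corollary 8.

(b) *The maximizer.* All feasible entries are below $1$, because $q_i<1$. Suppose that a maximizer vanishes at a one of $\mathbf H$. Move it by $\varepsilon$ toward the given matrix of full support. Its zero entries gain order $\varepsilon\log(1/\varepsilon)$, while the other terms change by $O(\varepsilon)$, a contradiction. Every maximizer is therefore positive on the ones of $\mathbf H$. Since $g'(x)=-\log\big(x(1-x)\big)-2$, Lagrange multipliers give (6).

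For uniqueness, we show that $\sum_ig(x_i)$ is strictly concave on the open simplex with at least three coordinates. Its negative second derivative in a direction $\mathbf v\ne\mathbf 0$ with $\sum_iv_i=0$ is
$$\sum_i\varphi(x_i)\frac{v_i^2}{x_i},\qquad\varphi(x)\triangleq\frac{1-2x}{1-x}.$$
If all $x_i\le\frac12$, then all coefficients are non-negative and at most one vanishes, so the sum is positive. If $x_1=1-y>\frac12$, then $x_i<y$ for $i>1$. Since $\varphi$ is decreasing, Cauchy–Schwarz gives
$$\sum_{i>1}\varphi(x_i)\frac{v_i^2}{x_i}>\varphi(y)\frac{v_1^2}{y}=-\varphi(x_1)\frac{v_1^2}{x_1},$$
and the sum is again positive.

Rows of weight two contribute zero to $\Phi$, so two maximizers can differ only on such rows. Their difference has zero row and column sums. If it is non-zero, its support therefore contains a cycle. The $k$ rows of this cycle put mass $k$ on $k$ columns, which contradicts $q_i<1$.

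*The limit.* By Lemma 19, $\omega^{(M,\mathbf s)}_i$ equals $\Sigma_i\triangleq\sum_{\mathbf K}w(\mathbf K)$, summed over the matrices with column sums $\mathbf s-\mathbf e_i$, times a factor independent of $i$.

For large $M$, this sum contains a matrix $\mathbf K=M\boldsymbol\gamma+o(M)$. To obtain it, round $M\boldsymbol\gamma$ outside a spanning tree of the Tanner graph, and solve for the tree entries from the row and column sums. These entries are integers within $o(M)$ of those of $M\boldsymbol\gamma$, and hence positive.

Stirling's formula gives, uniformly in $\mathbf K$,
$$\log w(\mathbf K)=M\Phi(\mathbf K/M)-2mM\log M+2mM+O(\log M).$$
There are only polynomially many matrices $\mathbf K$. By compactness and uniqueness of the maximizer, $\mathbf K/M$ therefore converges in probability to $\boldsymbol\gamma$ under the distribution $w(\mathbf K)/\Sigma_i$. Denote expectation under this distribution by $\mathbb E_i$.

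For distinct $i,i'\in\mathcal I_j$, we have
$$\Sigma_i\,\mathbb E_i\big[K_{ji'}(M+1-K_{ji'})\big]=\Sigma_{i'}\,\mathbb E_{i'}\big[K_{ji}(M+1-K_{ji})\big].$$
Indeed, $k(M+1-k)w(k)=w(k-1)$ for $k\ge1$. Both sides thus equal the total weight of the matrices with column sums $\mathbf s-\mathbf e_i-\mathbf e_{i'}$, sum $M-1$ in row $j$, and sum $M$ in all other rows.

Dividing by $M^2$ and using (6) shows that $\Sigma_i/\Sigma_{i'}\to c_i/c_{i'}$. By connectivity, this holds for all pairs of columns. Sequences with $\mathbf s/M\to\mathbf q$ exist, and $\mathcal K^*(\mathbf H)$ is closed, so $\mathbf c\in\mathcal K^*(\mathbf H)$. ∎

## VII. Conclusions

We have shown that perm-pseudo-codewords satisfy sharp inequalities that couple several checks and go beyond those of the fundamental cone. Under the rank and weight assumptions of Theorem 14, we have characterized the rays reached by absdet-pseudo-codewords of lifts. Bethe permanents do not yield pseudo-codewords in the conjectured way, but under the assumptions of Theorem 22(b), the column scaling $\mathbf c$ of a Bethe entropy maximizer is a pseudo-codeword.

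Two questions remain open. The first is to describe the closed cone generated by projected perm-pseudo-codewords for matrices outside the class of Theorem 9. The second is to find the exact exponential rate at which Bethe perm-vectors can violate (1). Per pair of rows, it lies between $27/16$ and $2$.

## References

[1] R. Smarandache and P. O. Vontobel, "Absdet-pseudo-codewords and perm-pseudo-codewords: definitions and properties," *Proc. IEEE Int. Symp. Inf. Theory*, 2009; arXiv:0904.2022.

[2] D. J. C. MacKay and M. C. Davey, "Evaluation of Gallager codes for short block length and high rate applications," in *Codes, Systems, and Graphical Models*, Springer, 2001.

[3] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078.

[4] P. O. Vontobel, "The Bethe permanent of a non-negative matrix," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1107.4196.

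[5] R. Smarandache, "Pseudocodewords from Bethe permanents," arXiv:1112.4625.

[6] R. Koetter, W.-C. W. Li, P. O. Vontobel, and J. L. Walker, "Characterizations of pseudo-codewords of (low-density) parity-check codes," *Adv. Math.*, vol. 213, 2007.

[7] N. Axvig, D. Dreher, K. Morrison, E. Psota, L. C. Pérez, and J. L. Walker, "Analysis of connections between pseudocodewords," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] E. H. Kuo, "Applications of graphical condensation for enumerating matchings and tilings," *Theoret. Comput. Sci.*, vol. 319, 2004.

[9] A. L. Dulmage and N. S. Mendelsohn, "Coverings of bipartite graphs," *Canad. J. Math.*, vol. 10, 1958.

[10] R. Smarandache and P. O. Vontobel, "Quasi-cyclic LDPC codes: influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[11] Y. Huang, N. Kashyap, and P. O. Vontobel, "Degree-$M$ Bethe and Sinkhorn permanent based bounds on the permanent of a non-negative matrix," *IEEE Trans. Inf. Theory*, 2024; arXiv:2306.02280.

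[12] L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," arXiv:1106.2844.

[13] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," *Proc. IEEE Symp. Found. Comput. Sci.*, 2019.

[14] Y. Watanabe and M. Chertkov, "Belief propagation and loop calculus for the permanent of a non-negative matrix," *J. Phys. A*, vol. 43, 2010.
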